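# Logarithmic Transformations in the Regularized Generalized Covariance (RGCov) Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the GCov and RGCov estimators of an $n$-dimensional causal-noncausal VAR($p$) when the transformations include $\log|u|,\dots,\log^m|u|$. These transformations are used in practice, but the existing theory excludes them. We show that the minimization turns up to $np$ of them into dummy variables, for any shrinkage coefficient, so that only the powers of order at most $m-np$ enter the limiting problem. With multivariate Student errors, the residuals and a single logarithm identify the model. Nevertheless, under generic conditions on the roots, the multivariate estimator is consistent if and only if $m>np$. Otherwise the probability of reporting a noncausal root has a limit strictly between 0 and 1, which is the same whether or not the process has such a root. When $m\le np$ the logarithms also bring no gain in asymptotic variance, and the specification test loses its chi-square distribution. A second regularization, inside the logarithm, restores consistency.

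## 1 Introduction

Autoregressions with roots on both sides of the unit circle are used to model bubbles in commodity and asset prices [Breidt et al. (1991), Gourieroux and Zakoïan (2017)]. Linear autocovariances do not reveal on which side a root lies, but autocovariances of nonlinear functions of the residuals can [Chan et al. (2006)]. The Generalized Covariance (GCov) estimator of Gourieroux and Jasiak (2017, 2023) minimizes a portmanteau statistic built from them. Giancaterini et al. (2025) add a ridge term to the variance matrix, which gives the RGCov estimator. The associated tests are studied by Jasiak and Manafi Neyazi (2023) and Giancaterini et al. (2026).

The logarithm of the absolute residual is an attractive transformation, since it has moments of all orders even under heavy tails. It appears in two of the four nonlinear designs of Cubadda et al. (2024), and its first three powers appear in Giancaterini et al. (2025, Section 4.2). The consistency proofs, however, rely on uniform convergence of the objective function, and Giancaterini et al. (2025) assume continuous transformations. This paper asks what the logarithms contribute to the estimator.

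The answer depends on the number of coefficients in each equation. With $np$ coefficients, a very small change of the parameter sets $np$ residuals to zero. Each zero converts one power of the logarithm into a dummy variable, which has almost no serial correlation. The ridge does not prevent this, because it acts on small eigenvalues of the variance matrix and a zero residual creates a large one. We prove that exactly $\min(m,np)$ powers are lost, and we determine what the estimator does without them.

The mechanism is related to the unbounded likelihoods of Kiefer and Wolfowitz (1956) and Hill (1963), where one observation dominates the criterion. Here the objective function stays bounded. The appropriate notion of limit is epi-convergence [see Hess (1996)]. Moreira et al. (2026) study discontinuities of the continuously updated GMM objective, which arise instead from a loss of rank. The closest work is Cubadda et al. (2024), who find local minima of the GCov objective at incorrect causal orders and recommend a global optimizer. We show that with logarithms the global minimum itself can be at an incorrect order.

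Section 2 presents the model and proves identification. Section 3 contains the main results. Section 4 applies them to published designs, and Section 5 concludes. The regularity conditions and the proofs of the propositions are in Appendix A.

## 2 The VAR Model and RGCov Estimator

### 2.1 The Model

Let $(Y_t)$ be the strictly stationary solution, of dimension $n$, of
$$Y_t=\Phi_1Y_{t-1}+\dots+\Phi_pY_{t-p}+u_t,\tag{2.1}$$
with i.i.d. errors. Put $d=np$, $X_t=(Y_{t-1}',\dots,Y_{t-p}')'$ and $\theta=(\Phi_1,\dots,\Phi_p)$. The parameter lies in a compact set $\Theta$, and its true value is $\theta_0$. The residuals are $u_t(\theta)=Y_t-\theta X_t$, $t=1,\dots,T$.

We write $P_\theta(z)=I-\sum_j\Phi_jz^j$ and $P_0=P_{\theta_0}$. A value $\theta$ is *causal* if all roots of $\det P_\theta$ are outside the unit circle.

When the errors have finite variance, let $\mathcal Z$ be the set of values $\vartheta$ for which $u_t(\vartheta)$ is serially uncorrelated. These are the second-order representations of the process, and $\theta_0$ is one of them. By the spectral factorization theorem [Hannan (1970)], exactly one is causal. It is the coefficient $\theta_c$ of the linear regression of $Y_t$ on $X_t$.

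### 2.2 The Estimator

Each component of $u_t(\theta)$ is transformed by
$$a_1(x),\dots,a_J(x),\qquad \log|x|,\dots,\log^m|x|.\tag{2.2}$$
The functions $a_j$ are *regular*: they are continuous, except possibly for a jump at zero. Powers, absolute powers and the sign are regular.

This gives a vector $v_t(\theta)$ of dimension $K=n(J+m)$, with autocovariances $\Gamma^m(h;\theta)$ and sample autocovariances
$$\hat\Gamma^m_T(h;\theta)=\frac1T\sum_{t=h+1}^T(v_t-\bar v)(v_{t-h}-\bar v)'.$$
For a shrinkage coefficient $\delta_T\to\delta\ge0$, the objective function is
$$L_T^m(\theta)=\sum_{h=1}^H Tr\big[\hat\Gamma^m_T(h;\theta)A^{-1}\hat\Gamma^m_T(h;\theta)'A^{-1}\big],\qquad A=\hat\Gamma^m_T(0;\theta)+\delta_TI.\tag{2.3}$$
We set $L_T^m=+\infty$ where it is undefined. The function $L^m$ is the population counterpart, with $\Gamma^m$ and $\delta$. Thus $L_T^0$ and $L^0$ use the regular transformations only. The choice $\delta_T=0$ gives the GCov objective.

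The infimum need not be attained, so we use the usual definition for nonsmooth criteria.

**Definition 1:** An RGCov estimator is a random $\hat\theta_T\in\Theta$ such that $L_T^m(\hat\theta_T)\le\inf_\Theta L_T^m+o_p(1/T)$. The specification test statistic is $\hat\xi_T=TL_T^m(\hat\theta_T)$.

### 2.3 Identification

We first show that the logarithm is informative at the population level.

**Proposition 1:** Under Assumption A.1 i), let $u_t=\sqrt{\omega_t}\,\zeta_t$. Here the $\zeta_t$ are i.i.d. nonsingular centered Gaussian vectors, and the $\omega_t$ are i.i.d., positive, nondegenerate and independent of $(\zeta_t)$. Let $\psi$ be strictly increasing on $(0,\infty)$, and suppose that the variables $\psi(|u_{it}(\theta)|)$ have finite variance. If
$$Cov\big[\psi(|u_{it}(\theta)|),\psi(|u_{j,t-h}(\theta)|)\big]=0\quad\text{for all } i,j \text{ and } h=1,\dots,p,$$
then $\theta=\theta_0$.

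This covers multivariate Student errors with $\psi=\log$. The idea is close to the serial correlation of squares in all-pass models [Breidt et al. (2001)].

Giancaterini et al. (2025, Section 3) ask for at least $np$ transformations on identification grounds. Proposition 1 shows that one can suffice. The number $np$ reappears below for a different reason.

## 3 The RGCov Estimator with Logarithms

### 3.1 Zero Residuals and Dummy Variables

For a matrix $V$ with $T$ rows, let $\hat\Gamma_h(V)$ be the sample autocovariance of the rows. For a positive semi-definite penalty $\Lambda$, define
$$\mathcal L(V,\Lambda)=\sum_{h=1}^H\|A^{-1/2}\hat\Gamma_h(V)A^{-1/2}\|_F^2,\qquad A=\hat\Gamma_0(V)+\Lambda .$$
Then $L_T^m(\theta)=\mathcal L(V^m(\theta),\delta_TI)$, where $V^m(\theta)$ has rows $v_t(\theta)'$.

If $M$ has full column rank, the matrix $A^{1/2}M(M'AM)^{-1/2}$ has orthonormal columns. Therefore
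$$\mathcal L(VM,M'\Lambda M)\le\mathcal L(V,\Lambda),\tag{3.1}$$
with equality if $M$ is square. In particular, $L_T^0\le L_T^m$.

**Lemma 1:** Fix the sample and let $1\le k\le\min(m,d)$. Suppose that at $\theta^\circ$ exactly $k$ residuals vanish in each equation, and that the regressors $X_t$ at these $k$ dates are linearly independent. Let $D$ be the $T\times nk$ matrix of indicators of all these dates. Let $V^\circ$ be $V^{m-k}(\theta^\circ)$ with the undefined logarithms replaced by 0. Then there is a path $\theta(s)\to\theta^\circ$ along which
$$L_T^m(\theta(s))\to\mathcal L\big([V^\circ,\sqrt T D],\,diag(\delta_TI,0)\big),\tag{3.2}$$
provided that the matrix inverted on the right is nonsingular.

Proof: By linear independence, we can choose $\theta(s)$ so that in each equation the $k$ residuals equal $e^{x_1},\dots,e^{x_k}$, with $x_j=-js$ and $s\to\infty$. Define
$$\varphi(x)=\prod_{j=1}^k\Big(1-\frac{x}{x_j}\Big),\qquad \lambda_j(x)=\frac{x}{x_j}\prod_{l\ne j}\frac{x-x_l}{x_j-x_l}.$$
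The polynomials $x\varphi(x),\dots,x^{m-k}\varphi(x),\sqrt T\lambda_1(x),\dots,\sqrt T\lambda_k(x)$ span the same space as $x,\dots,x^m$. Let $M$ be this change of basis, applied to the logarithms of each equation.

At the $k$ dates, $\varphi$ vanishes and the $\lambda_j$ are the indicators. As $s\to\infty$, we have $\varphi\to1$ and $\lambda_j\to0$ coefficient by coefficient. Hence $V^m(\theta(s))M\to[V^\circ,\sqrt TD]$ and $M'M\to diag(I,0)$. The equality case of (3.1) gives the result. QED

The $k$ highest powers are thus replaced by dummy variables, which the ridge does not penalize.

### 3.2 The Asymptotic Properties

#### 3.2.1 The Limiting Problem

**Proposition 2:** Under Assumption A.1, let $r=\max(m-np,0)$. The following limits hold in probability.

i) For each fixed $\theta$, $L_T^m(\theta)\to L^m(\theta)$.

ii) For every $B\subset\Theta$ that is the closure of a nonempty open set,
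$$\inf_B L_T^m\to\min_B L^r .$$

iii) The distance from $\hat\theta_T$ to $\{\theta\in\Theta:L^r(\theta)=0\}$ tends to 0.

iv) For the diagonal GCov objective, in which $A$ is the diagonal of $\hat\Gamma_T^m(0;\theta)$, part ii) holds with $r=0$ for every $m$.

By i), a plot of the objective function on a fixed grid shows $L^m$. By ii), the minimization sees $L^r$. The $np$ highest powers of the logarithm are lost, and all lower powers are retained.

#### 3.2.2 The Test Statistic and Efficiency

We now take $m\le np$ and work at the finer scale $1/T$. For $x\in\mathbb R^n$, let $a(x)$ stack the $a_j(x_i)$, and define
$$\mu(x;\theta)=[a(x)-Ea(u_t(\theta))]'\,[\Gamma^0(0;\theta)+\delta I]^{-1}\,[a(x)-Ea(u_t(\theta))].$$

**Proposition 3:** Under Assumptions A.1 and A.2, let $1\le m\le np$, and let $\tilde\theta_T$ minimize $L_T^0$ on a closed set $B\subset\Theta$. Suppose that $\tilde\theta_T$ converges in probability to an interior point $\theta^*$ of $B$, and that $TL_T^0(\tilde\theta_T)=O_p(1)$.

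i) With $\mu^*=\inf_x\mu(x;\theta^*)$,
$$0\le T\inf_BL_T^m-TL_T^0(\tilde\theta_T)\le2Hnm\,\mu^*+o_p(1).\tag{3.3}$$
If the only regular transformation is the identity, then $\mu^*=0$.

ii) Suppose also that $B=\Theta$, that $\theta_0$ is the only zero of $L^0$, and that the Jacobian of $(\Gamma^0(h;\theta))_{1\le h\le H}$ has full column rank at $\theta_0$. Let $\sqrt T(\tilde\theta_T-\theta_0)\stackrel d\to N(0,\Omega^0)$. Then $\sqrt T(\hat\theta_T-\theta_0)=O_p(1)$. If this sequence has a normal limit, the variance of the limit is $\Omega^0$.

When the regular transformations identify the model, the logarithms therefore preserve the rate of convergence. They cannot deliver a normal limit with a smaller variance.

#### 3.2.3 The Estimated Causal Order

We next consider the transformations $u,\log|u|,\dots,\log^m|u|$, for which only the logarithms can identify the causal order. Assumption A.3 requires finite variance, $H\ge3p-1$, and simple roots no two of which are reciprocal. It also requires $\Theta$ to contain both $\theta_c$ and a noncausal representation.

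**Proposition 4:** Under Assumptions A.1 and A.3, let $1\le m\le np$.

i) The set $\mathcal Z\cap\Theta$ is finite, the distance from $\hat\theta_T$ to it tends to 0 in probability, and
$$\hat\xi_T\stackrel d\to\min_{\vartheta\in\mathcal Z\cap\Theta}Q_\vartheta,$$
where the $Q_\vartheta$ are the Gaussian quadratic forms in (a.8). Their joint law depends on the process only through its linear autocovariances. If $\delta=0$, each of them is $\chi^2(n^2(H-p))$.

ii) If $n\ge2$, then
$$\Pr(\hat\theta_T\text{ is causal})\to\pi,\qquad 0<\pi<1 .$$
The limit $\pi$ depends on the process only through its linear autocovariances. In particular, it is the same whichever element of $\mathcal Z\cap\Theta$ is the true value.

iii) If $n=1$ and $\delta>0$, then $\hat\theta_T\to\theta_c$ in probability. If $n=1$ and $\delta=0$, every element of $\mathcal Z\cap\Theta$ is the limit of some estimator satisfying Definition 1.

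For $n\ge2$, the estimator thus reports a noncausal root with the same limiting probability in a noncausal process as in its causal counterpart. For $n=1$ and a fixed ridge, that probability is zero.

**Corollary 1:** Let $n\ge2$, let the errors be multivariate Student with more than 2 degrees of freedom, and let Assumptions A.1 and A.3 hold. For every $m\ge1$, $\theta_0$ is the only zero of $L^m$. For any sequence $\delta_T\to\delta\ge0$, the RGCov estimator is consistent if and only if $m>np$.

Proof: The first claim follows from Proposition 1. If $m>np$, it applies to $L^r$, and Proposition 2 iii) gives consistency. If $m\le np$, consistency would force the probability in Proposition 4 ii) to tend to 0 or 1. QED

### 3.3 Regularizing the Logarithm

**Proposition 5:** Under Assumption A.1, let $m\ge1$ and replace $\log|x|$ in (2.2) by $\frac12\log(x^2+\epsilon_T^2)$, where $0<\epsilon_T\to0$. The sample autocovariances at lags $0,\dots,H$ converge in probability to $\Gamma^m(h;\theta)$, uniformly on $\Theta$, if and only if
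$$|\log\epsilon_T|^{2m}/T\to0 .$$
In that case the estimator is consistent whenever $\theta_0$ is the only zero of $L^m$.

The choice $\epsilon_T=1/T$ is valid for every $m$. With it, one logarithm suffices in the setting of Corollary 1.

## 4 Application

**The design of Cubadda et al. (2024).** Their transformations T2 are $u$ and $\log u^2$. They apply them with $\delta_T=0$ to a trivariate VAR(1) with eigenvalues $0.3$, $0.5$, $2.2$ and Student errors with 4 degrees of freedom. Corollary 1 applies for every $H\ge2$ and every parameter set as in A.3. The model is identified and the global minimizer is inconsistent.

The test is also affected. For $H=2$ its nominal distribution is $\chi^2(63)$. Suppose that only causal values are searched, so that the fitted model is false. By (3.3) and (a.8), the statistic is asymptotically bounded by a $\chi^2(9)$ variable. The asymptotic power of the 5% test is below $10^{-12}$.

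**The design of Giancaterini et al. (2025, Section 4.2).** Here $n=3$, $p=1$ and $m=3$, so $r=0$. Three residuals can be set to zero in each equation, and Lemma 1 then removes all three logarithms. When the errors have six moments, Proposition 2 shows that the limiting problem involves only the other seven transformations. Their errors have 4 degrees of freedom, so the limit statement does not cover their exact experiment, although Lemma 1 does.

**Orders of magnitude.** These results concern the global minimum, which a grid search or a local algorithm may miss. A residual of size $e^{-s}$ adds about $s^{2m}/T$ to the sample variance of the highest power. For $m=1$ and large $T$, the relevant regions are extremely narrow. For $m=3$ and $T=800$, one residual of $10^{-4}$ adds about 760. By comparison, $E\log^6|u|$ is about 540 for a Student variable with 4 degrees of freedom.

## 5 Conclusion

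In the GCov and RGCov objective functions, each autoregressive coefficient of an equation can remove one power of the logarithm. With too few powers, a model that is identified in the population is estimated inconsistently, and the finding of a noncausal root is asymptotically uninformative. Shrinking the variance matrix does not correct this, while a small constant inside the logarithm does.

We have not derived the limiting distribution of the estimator for $m>np$. Nor have we determined how a minimization more precise than $o_p(1/T)$ resolves the tie for $n=1$ and $\delta=0$.

## Appendix A

**Assumption A.1**

i) The $u_t$ are i.i.d., $E|u_t|^\kappa<\infty$ for some $\kappa\in(0,1]$, and $\det P_0$ has no root of modulus 1.

ii) The error density $f$ is bounded, and is bounded away from zero on bounded sets. For each nonempty proper subset $I$ of the coordinates, $\sup_{x_I}f(x)$ is integrable in the other coordinates.

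iii) $\Theta$ is compact, is the closure of its interior, and contains $\theta_0$. Also $0\le\delta_T\to\delta<\infty$.

iv) Each $a_j$ is continuous, except possibly for a jump at 0, where it is taken right-continuous. For some $q\ge0$, $|a_j(x)|\le C(1+|x|)^q$ and $E|u_t|^{2q}<\infty$. The functions (2.2) and the constant are linearly independent.

Condition ii) holds for multivariate Student errors, and for independent components with bounded, positive, continuous densities.

**Assumption A.2** We have $J\ge1$ and $q\ge1$. The $a_j$ are continuously differentiable, with $|a_j'(x)|\le C(1+|x|)^{q-1}$.

**Assumption A.3**

i) $J=1$, $a_1(x)=x$, $E|u_t|^2<\infty$ and $H\ge3p-1$.

ii) The roots of $\det P_0$ are simple, and no two have product 1.

iii) $\Theta$ contains $\theta_c$ and another element of $\mathcal Z$. No element of $\mathcal Z$ is on its boundary.

Below, $c$ and $C$ are positive constants, "w.p.a.1" means with probability approaching one, and $\|x\|_T^2=T^{-1}\sum_tx_t^2$. Parameters are vectorized when needed. We have $u_t(\theta)=\sum_k\Psi_ku_{t-k}$, where $\Psi_\theta(z)=\sum_k\Psi_kz^k=P_\theta(z)P_0(z)^{-1}$ is expanded on the unit circle. The coefficients decay geometrically, uniformly on $\Theta$.

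### Proof of Proposition 1

Given $(\omega_s)$, the residuals are centered Gaussian, with variances
$$\sigma_{it}^2=\sum_k[\Psi_kVar(\zeta_t)\Psi_k']_{ii}\,\omega_{t-k}.$$
By Šidák (1967), a centered Gaussian pair $(G_1,G_2)$ satisfies $\Pr(|G_1|\le x,|G_2|\le y)\ge\Pr(|G_1|\le x)\Pr(|G_2|\le y)$. By Hoeffding's covariance identity, the conditional covariance of the two transformed residuals is therefore nonnegative.

Their conditional means are strictly increasing functions of $\sigma_{it}$ and $\sigma_{j,t-h}$. Suppose that both variances give positive weight to the same $\omega_s$. Increasing functions of independent variables have nonnegative covariance [Esary et al. (1967)], and we apply this conditionally on $\omega_s$. The two expectations given $\omega_s$ are strictly increasing in this nondegenerate variable, so they have positive covariance. The total covariance is then positive, contrary to the hypothesis.

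Consequently, any two nonzero coefficients $\Psi_k$ are more than $p$ lags apart. If $\Psi_k\ne0$, the coefficient of $z^k$ in $P_\theta=\Psi_\theta P_0$ is therefore $\Psi_k$, and so $0\le k\le p$. There can be only one such $k$. Since $P_\theta(0)=I$, we get $\Psi_\theta=I$. QED

### Two Preliminary Lemmas

Put $\ell_{it}(\theta)=\log|u_{it}(\theta)|$. Call $t$ *exceptional* for $(i,\theta)$ if $\ell_{it}(\theta)<-(\log T)^2$. Let $\ell^\circ_{it}$ equal 0 at exceptional dates and $\ell_{it}$ otherwise. Let $V^{m\circ}(\theta)$ be $V^m(\theta)$ computed with $\ell^\circ$.

**Lemma A.1:** Under Assumption A.1:

i) W.p.a.1, there are at most $d$ exceptional dates for every $(i,\theta)$. For every $k\ge1$, $\sup_\theta T^{-1}\sum_t|\ell_{it}^\circ(\theta)|^k=O_p(1)$.

ii) For $0\le h\le H$, $\hat\Gamma_h(V^{m\circ}(\theta))\to\Gamma^m(h;\theta)$ in probability, uniformly on $\Theta$. The limit is continuous, and $\Gamma^m(0;\theta)$ is positive definite.

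Proof:

a) *Density bounds.* Fix $i$, $\theta$ and dates $t_1<\dots<t_k$, with $k\le d+1$. Write $(u_{it_j}(\theta))_j=\mathsf A\mathbf u$, where $\mathbf u$ lists all coordinates of all errors. The rows of $\mathsf A$ have $\ell^1$ norm at most $C$.

The matrix $\mathsf{AA}'$ would be the variance of this vector if the errors had variance $I$. In that case the spectral density of $Y$ is bounded below. Any finite combination of coordinates of $Y$ with one coefficient equal to 1 then has variance at least $c$. The error in the regression of $u_{it_j}(\theta)$ on its predecessors is such a combination, so $\det\mathsf{AA}'\ge c^k$.

By the Cauchy–Binet formula, the squared $k\times k$ minors of $\mathsf A$ sum to $\det\mathsf{AA}'$. Their absolute values sum to at most $C^k$. Some minor therefore has absolute value at least $(c/C)^k$.

Condition on the error vectors not involved in this minor. Bound the density of each remaining vector by its supremum over the coordinates in the minor. Integrating over those coordinates first, and then using A.1 ii), we obtain
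$$\Pr\big(\max_j|u_{it_j}(\theta)|\le s\big)\le Cs^k,\tag{a.1}$$
uniformly in $\theta$ and in the dates.

The same spectral bound shows that a finite segment of $(Y_t)$ is a surjective linear image of finitely many errors, plus an independent vector. By A.1 ii), its density is bounded away from zero on bounded sets. In particular $u_t(\theta)$ has full support, and $\Gamma^m(0;\theta)$ is positive definite by A.1 iv).

b) *Counting small residuals.* Take $k=d+1$ and $s\le1\le b$. Cover the values of row $i$ of $\theta$ by $C(b/s)^d$ balls of radius $s/b$. On the event $\max_j|X_{t_j}|\le b$, moving to the center of a ball changes these residuals by at most $s$. By (a.1) and Markov's inequality,
$$\Pr\big(\min_\theta\max_j|u_{it_j}(\theta)|\le s\big)\le Cb^{-\kappa}+Cb^ds .$$
For $b=s^{-1/(d+\kappa)}$, the bound is $Cs^\beta$ with $\beta=\kappa/(d+\kappa)$.

Let $N(s)=\sup_\theta\#\{t\le T:|u_{it}(\theta)|\le s\}$. At least $(N(s)-d)_+^{d+1}$ ordered tuples of distinct dates realize the event above. Hence
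$$E\,(N(s)-d)_+^{d+1}\le CT^{d+1}s^\beta.\tag{a.2}$$
Taking $s=\exp(-\log^2T)$ proves the first claim of i).

Now remove the $d$ residuals that are smallest in absolute value. For every $\theta$, the sum of $|\min(\ell_{it},0)|^k$ over the other dates is at most
$$\int_0^\infty kx^{k-1}(N(e^{-x})-d)_+\,dx .$$
By (a.2) and Jensen's inequality, this has expectation at most $CT$. The removed dates add at most $d(\log T)^{2k}$ to the corresponding sum for $\ell^\circ$. The positive parts are at most $C+\log(1+|Y_t|+|X_t|)$, which has all moments. This proves i).

c) *Smoothing.* Let $\ell^\epsilon=\frac12\log(u^2+\epsilon^2)$ and $\ell=\log|u|$, with $\epsilon\le1/4$. If $|u|\ge\sqrt\epsilon$, then $0\le\ell^\epsilon-\ell\le\epsilon/2$. Otherwise $\ell\le\ell^\epsilon\le0$ and $|\ell|\ge|\log\epsilon|/2$. In both cases, for $l\le m$,
$$|(\ell^\epsilon)^l-\ell^l|\le C(1+|\ell|)^{m+1}/|\log\epsilon|.\tag{a.3}$$
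At exceptional dates, $|\ell^\epsilon|\le|\log\epsilon|$. By i), w.p.a.1,
$$\sup_\theta\|(\ell_i^\epsilon)^l-(\ell_i^\circ)^l\|_T\le \frac{O_p(1)}{|\log\epsilon|}+\sqrt{d/T}\,|\log\epsilon|^m,\tag{a.4}$$
where the $O_p(1)$ term does not depend on $\epsilon$. By (a.1) with $k=1$, $\ell_{it}(\theta)$ has all moments, uniformly in $\theta$. So (a.3) gives the analogous bound in the population.

We use the following uniform law of large numbers. Suppose that a function of stationary ergodic data is almost surely continuous at each $\theta$ and has an integrable envelope. Then its sample mean converges uniformly on a compact set, and the limit is continuous [Newey and McFadden (1994), Lemma 2.4, whose proof covers the ergodic case]. Applying it for fixed $\epsilon$, and then letting $\epsilon\to0$, proves ii). QED

**Lemma A.2:** Under Assumption A.1, let $\theta^*$ be interior to $\Theta$, let $U\subset\mathbb R^n$ be bounded, open and nonempty, and let $1\le k\le\min(m,d)$. There is a neighborhood $\mathcal N$ of $\theta^*$ such that, w.p.a.1, every $\theta\in\mathcal N$ is within $CT^{-2/3}$ of a point $\theta^\circ$ with the following properties.

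i) In each equation exactly $k$ residuals vanish, at dates with linearly independent regressors.

ii) These $nk$ dates $\tau$ lie in $(H,T-H]$ and are more than $H$ apart.

iii) $|u_\tau(\theta^\circ)|\le C$, and $u_{\tau\pm h}(\theta^\circ)\in U$ for $h=1,\dots,H$.

Proof: Let $S_t=(Y_{t-H-p},\dots,Y_{t+H})$. The values of $(Y_{t-H-p},\dots,Y_{t-1})$ for which all $u_{t-h}(\theta^*)$ lie in $U$ form a nonempty open set. Its projection on $X_t$ is open, so it contains a basis of $\mathbb R^d$. Solving forward, we obtain values $s_1,\dots,s_d$ of $S_t$ with linearly independent $X_t$, with $u_t(\theta^*)=0$, and with all $u_{t\pm h}(\theta^*)\in U$.

Choose $\rho>0$ so small that moving the $s_j$ and $\theta^*$ by at most $2\rho$ preserves the inclusions in $U$, stays inside $\Theta$, and keeps the inverse of the regressor matrix bounded. Choose a ball $\mathcal N$ of radius at most $\rho$ on which $|u_t(\theta)|\le\rho/2$ at each $s_j$. For $\theta\in\mathcal N$, the slab
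$$\{S_t:\ |S_t-s_j|\le\rho,\ |u_{it}(\theta)|\le T^{-2/3}\}$$
has volume at least $cT^{-2/3}$. By step a) above, it has probability at least $cT^{-2/3}$.

Let $\tilde S_t$ retain only the errors within $T^{1/6}$ periods of $t$. By A.1 i), $\Pr(|S_t-\tilde S_t|>1/T)\le CT\exp(-cT^{1/6})$. Divide the multiples of $\lceil3T^{1/6}\rceil$ in $(H,T-H]$ into $nd$ groups indexed by $(i,j)$, each of size at least $cT^{5/6}$.

At these dates the $\tilde S_t$ are independent. The probability that no $\tilde S_t$ of group $(i,j)$ is within $1/T$ of the slab is thus at most $\exp(-cT^{1/6})$. Take a union bound over a $1/T$-net of $\mathcal N$. It follows that, w.p.a.1, for all $\theta\in\mathcal N$, each group contains a date $\tau_{ij}$ with
$$|S_{\tau_{ij}}-s_j|\le2\rho,\qquad |u_{i\tau_{ij}}(\theta)|\le CT^{-2/3}.$$

For each $i$, solve the $d$ linear equations $u_{i\tau_{ij}}(\theta^\circ)=0$. Then $|\theta^\circ-\theta|\le CT^{-2/3}$, and no other residual vanishes by Lemma A.1 i). If $k<d$, an arbitrarily small further change makes $d-k$ of these residuals nonzero in each equation. QED

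We also need the covariances of the dummies. Let $D_\tau$ be the indicator of date $\tau$, and let $\hat\gamma_h(x,y)$ be the sample covariance of $x_t$ and $y_{t-h}$. For dates as in Lemma A.2 and $0\le h\le H$, direct computation gives
$$\begin{aligned}
\sqrt T\,\hat\gamma_h(\sqrt TD_\tau,x)&=x_{\tau-h}-\bar x+O(\|x\|_T/\sqrt T),\\
\sqrt T\,\hat\gamma_h(x,\sqrt TD_\tau)&=x_{\tau+h}-\bar x+O(\|x\|_T/\sqrt T),\\
\hat\gamma_h(\sqrt TD_\tau,\sqrt TD_{\tau'})&=1\{h=0,\tau=\tau'\}+O(1/T).
\end{aligned}\tag{a.5}$$

### Proof of Proposition 2

a) *Pointwise limit.* By (a.1), a fixed $\theta$ has no exceptional date w.p.a.1. Part i) follows from Lemma A.1 ii).

b) *Lower bound.* We show that
$$L_T^m(\theta)\ge L^r(\theta)-o_p(1),\quad\text{uniformly on }\Theta.\tag{a.6}$$
If $r=0$, this follows from $L_T^m\ge L_T^0$ and Lemma A.1 ii).

If $r=m-d>0$, take $\theta$ with $L_T^m(\theta)<\infty$. Let $\varphi_i(x)=\prod_t(1-x/\ell_{it})$, where the product runs over the exceptional dates of equation $i$. W.p.a.1 its degree is at most $d$, and the coefficients of $\varphi_i-1$ are $O(\log^{-2}T)$.

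Let $M$ keep the regular columns and form the combinations $x^l\varphi_i(x)$, $l=1,\dots,r$, of the powers of the logarithm. The new columns vanish at exceptional dates, so they equal $(\ell_i^\circ)^l\varphi_i(\ell_i^\circ)$. By Lemma A.1 i), they differ from $(\ell_i^\circ)^l$ by $o_p(1)$ in $\|\cdot\|_T$, uniformly in $\theta$. Moreover $M'M\to I$ uniformly. Now (3.1) and Lemma A.1 ii) give (a.6).

c) *Upper bound.* The case $m=0$ is covered by Lemma A.1 ii). Otherwise, let $\theta^*$ be interior to $B$, and apply Lemma A.2 at $\theta=\theta^*$ with $k=\min(m,d)$.

The matrix $V^\circ$ of Lemma 1 equals $V^{r\circ}(\theta^\circ)$ w.p.a.1. Indeed, either $r=0$, or the $d$ zeros of each equation are its only exceptional dates. Its entries within $H$ periods of the selected dates are $O(\log^{2m}T)$.

By (a.5), the variance of $\sqrt TD$ tends to $I$, and all other covariances involving the dummies tend to 0. The right side of (3.2) is therefore $L^r(\theta^*)+o_p(1)$. Hence $\inf_BL_T^m\le L^r(\theta^*)+o_p(1)$. Together with (a.6) and the continuity of $L^r$, this proves ii).

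Since $L^r(\theta_0)=0$, parts ii) and (a.6) give $L^r(\hat\theta_T)=o_p(1)$. This proves iii).

d) *Diagonal GCov.* This objective is a sum of squared correlations, and dropping those that involve logarithms gives the lower bound. For the upper bound, use Lemma A.2 with $k=1$, and let the selected residuals equal $e^{-s}$. As $s\to\infty$, each column $\ell_i^l/(-s)^l$ tends to a dummy. By (a.5), all its correlations at lags $1,\dots,H$ are then $o_p(1)$. QED

### Proof of Proposition 3

i) The first inequality is $L_T^0\le L_T^m$. For the second, fix $\eta>0$ and choose $U$ on which $\mu(x;\theta^*)\le\mu^*+\eta$. Apply Lemma A.2 at $\tilde\theta_T$ with $k=m$.

By A.2, the derivative of $\hat\Gamma_T^0(h;\cdot)$ is uniformly $O_p(1)$. Hence, for $1\le h\le H$,
$$\sqrt T\hat\Gamma_T^0(h;\theta^\circ)=\sqrt T\hat\Gamma_T^0(h;\tilde\theta_T)+O_p(T^{-1/6})=O_p(1).$$
By (a.5), the matrix inverted in (3.2) tends to $diag(\Gamma^0(0;\theta^*)+\delta I,\,I)$, and all autocovariances in (3.2) are $O_p(T^{-1/2})$. Therefore $T$ times the right side of (3.2) equals
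$$TL_T^0(\tilde\theta_T)+\sum_\tau\sum_{h=1}^H\big[\mu(u_{\tau-h}(\theta^\circ);\theta^*)+\mu(u_{\tau+h}(\theta^\circ);\theta^*)\big]+o_p(1).$$
There are $nm$ dates and $\eta$ is arbitrary, which proves (3.3). If $a(x)=x$, the choice $x=Eu_t(\theta^*)$ gives $\mu^*=0$.

ii) By Proposition 2, $\hat\theta_T$ is consistent. By (3.3) and $L_T^0\le L_T^m$,
$$TL_T^0(\hat\theta_T)\le TL_T^0(\tilde\theta_T)+2Hnm\mu^*+o_p(1).$$
Let $\hat g_T(\theta)$ stack the $vec\,\hat\Gamma_T^0(h;\theta)$, $1\le h\le H$. Its derivative converges uniformly, with limit $\mathsf J$ at $\theta_0$. Since $\mathsf J$ has full rank, $\hat x=\sqrt T(\hat\theta_T-\tilde\theta_T)$ is $O_p(1)$.

Let $W$ be the limiting weight matrix and $|y|_W^2=y'Wy$. Uniformly for bounded $x$,
$$TL_T^0(\tilde\theta_T+x/\sqrt T)=|\sqrt T\hat g_T(\tilde\theta_T)+\mathsf Jx|_W^2+o_p(1).$$
The left side is minimal at $x=0$, so $\mathsf J'W\sqrt T\hat g_T(\tilde\theta_T)=o_p(1)$. It follows that $|\mathsf J\hat x|_W^2\le2Hnm\mu^*+o_p(1)$, and hence $|\hat x|\le C+o_p(1)$.

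In any direction, all quantiles of the two limiting distributions thus differ by at most a constant. Two normal laws with this property have the same variance. QED

### Proof of Proposition 4

The objective $L_T^0$ is unchanged by centering the process, so we take $Eu_t=0$ when studying it. Write $M^*(z)=M(1/z)'$ and $\Sigma_\vartheta=Var\,u_t(\vartheta)$. The subscripts $0$ and $c$ refer to $\theta_0$ and $\theta_c$. Comparing spectral densities, $\vartheta\in\mathcal Z$ if and only if
$$P_\vartheta^*\Sigma_\vartheta^{-1}P_\vartheta=P_0^*\Sigma_0^{-1}P_0.\tag{a.7}$$
Taking determinants shows that each such $\det P_\vartheta$ has no root of modulus 1 and satisfies A.3 ii).

a) *The zeros of $L^0$ are the elements of $\mathcal Z$.* Let $\mathbf Y_k$ stack $Y_{kp+1},\dots,Y_{kp+p}$. The causal representation gives $\mathbf Y_k=F\mathbf Y_{k-1}+e_k$, where $e_k$ is uncorrelated with the past and has a nonsingular variance $\Sigma_e$.

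Up to an invertible matrix, the corresponding block of residuals at $\theta$ is $w_k=e_k+N\mathbf Y_{k-1}$ for some $N$. For $h\ge1$,
$$Ew_kw_{k-h}'=NF^{h-1}M,\qquad M=\Sigma_e+F\,Var(\mathbf Y_k)N'.$$
Block lags 1 and 2 involve the lags $1,\dots,3p-1$. So $L^0(\theta)=0$ implies $NM=NFM=0$.

Since $rank\,M\ge d-rank\,N$, the first equality gives $range\,M=\ker N$. The second then says that $F$ maps $\ker N$ into itself. All the autocovariances therefore vanish.

b) *The Jacobian at $\vartheta\in\mathcal Z$.* Write $P=P_\vartheta$ and $\Sigma=\Sigma_\vartheta$. Perturb $P$ by a polynomial $\Delta$ of degree at most $p$ with $\Delta(0)=0$. To first order, the autocovariance generating function of the residuals changes by $E+E^*$, where $E=\Delta P^{-1}\Sigma$.

Suppose that the coefficients of $z,\dots,z^H$ in $E+E^*$ vanish. The expression
$$P^*\Sigma^{-1}(E+E^*)\Sigma^{-1}P=P^*\Sigma^{-1}\Delta+\Delta^*\Sigma^{-1}P$$
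has no power above $p$. On the left, the positive powers of $E+E^*$ contribute only powers above $H-p\ge p$, and the other terms only powers up to $p$. So the positive part vanishes, and by symmetry $E+E^*$ is constant.

By A.3 ii), $E$ and $E^*$ have no common nonzero pole. Hence $E$ is a polynomial, and $E(0)=0$. As $E+E^*$ is constant, $E=0$ and $\Delta=0$. The Jacobian $\mathsf J_\vartheta$ of the first $H$ autocovariances thus has full rank $n^2p$. In particular, $\mathcal Z\cap\Theta$ is finite.

The derivative of $(\theta,\Sigma)\mapsto P_\theta^*\Sigma^{-1}P_\theta$ in the direction $(\Delta,\dot\Sigma)$ is $P^*\Sigma^{-1}(E+E^*-\dot\Sigma)\Sigma^{-1}P$. It is injective by the same argument. The map takes values in the Laurent polynomials $M=M^*$ of degree at most $p$, a space of the same dimension as its domain, so it is locally invertible. Hence the process with parameter $\theta_0$ and error variance $\Sigma'$ near $\Sigma_0$ has a second-order representation $\vartheta(\Sigma')$, which tends to $\vartheta$ as $\Sigma'\to\Sigma_0$.

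c) *The local minima.* Let $\hat\Sigma=T^{-1}\sum_tu_tu_t'$, and put
$$G_{T,h}=T^{-1/2}\sum_{t=1}^Tu_tu_{t-h}',\qquad G_T(z)=\sum_{h\ge1}(G_{T,h}z^h+G_{T,h}'z^{-h}).$$
Let $g(\theta,M)$ stack the coefficients of $z,\dots,z^H$ in $\Psi_\theta M\Psi_\theta^*$. Substituting the moving average into the sample autocovariances gives
$$\hat g_T(\theta)=g(\theta,\hat\Sigma)+T^{-1/2}g(\theta,G_T)+O_p(1/T).$$
The remainder collects the centering and end effects. It is uniform because all terms are quadratic in $\theta$.

Each $vec\,G_{T,h}$ has variance $\Sigma_0\otimes\Sigma_0$. By the central limit theorem for finitely dependent sequences, the $G_{T,h}$ converge jointly to independent Gaussian matrices $G_h$. The geometric decay of $\Psi_k$ allows us to pass to the limit in $g(\theta,G_T)$.

Choose small disjoint closed balls $B_\vartheta\subset\Theta$ around the points of $\mathcal Z\cap\Theta$, such that only $B_{\theta_c}$ contains causal values and all its values are causal. The function $g(\cdot,\hat\Sigma)$ vanishes at $\vartheta(\hat\Sigma)$, and its derivative on $B_\vartheta$ is close to $\mathsf J_\vartheta$. The minimizer of $L_T^0$ on $B_\vartheta$ is therefore within $O_p(T^{-1/2})$ of $\vartheta(\hat\Sigma)$. Jointly in $\vartheta$,
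$$T\min_{B_\vartheta}L_T^0\stackrel d\to Q_\vartheta=\min_x|g(\vartheta,G)+\mathsf J_\vartheta x|^2_{W_\vartheta},\tag{a.8}$$
where $W_\vartheta=I_H\otimes(\Sigma_\vartheta+\delta I)^{-1}\otimes(\Sigma_\vartheta+\delta I)^{-1}$.

By Proposition 3 with $\mu^*=0$, the same limit holds for $T\inf_{B_\vartheta}L_T^m$. By Proposition 2 iii), $\hat\theta_T$ lies in one of the balls w.p.a.1. This gives the limit of $\hat\xi_T$.

The law in (a.8) depends on the errors only through $\Sigma_0$, so it is the same as with Gaussian errors. With Gaussian errors, the law of the data is determined by the linear autocovariances. The joint law of the $Q_\vartheta$ can therefore be computed with any element of $\mathcal Z\cap\Theta$ as the true value.

When $\vartheta$ is the true value, $g(\vartheta,G)$ stacks $G_1,\dots,G_H$. So $Q_\vartheta$ has rank $n^2(H-p)$, and it is chi-square if $\delta=0$. This proves i).

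d) *The case $n\ge2$.* Regard the $Q_\vartheta$ as quadratic forms in one finite-dimensional standard normal vector. We claim that $Q_c$ and $Q_\vartheta$ have different kernels for each $\vartheta\ne\theta_c$. The kernels are equal if and only if $Q_c/Q_\vartheta$ lies almost surely between two positive constants. This is a property of the joint law, so we may take $\vartheta$ as the true value. Then $Q_\vartheta$ depends only on $G_1,\dots,G_H$.

With $\Psi=P_cP_\vartheta^{-1}$, let $R$ be the coefficient of $z^H$ in $\Psi G\Psi^*\Sigma_c^{-1}P_c$. Since $H>p$, it is a linear function of $g(\theta_c,G)$. At $\theta_c$, the series $E$ of step b) has only positive powers, and $E\Sigma_c^{-1}P_c=\Delta$ has degree below $H$. This linear function therefore vanishes on the range of $\mathsf J_c$, so $R=0$ whenever $Q_c=0$. If the kernels were equal, $R$ would depend only on $G_1,\dots,G_H$.

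By (a.7), $\Psi^*\Sigma_c^{-1}P_c=\Sigma_\vartheta^{-1}P_\vartheta$. For a real matrix $M$, expand
$$P_cP_\vartheta^{-1}M\Sigma_\vartheta^{-1}P_\vartheta=\sum_jF_j[M]z^j.\tag{a.9}$$
Then $R=\sum_{h\ge1}(F_{H-h}[G_h]+F_{H+h}[G_h'])$. Equality of the kernels would thus give, for every $M$,
$$\sum_{j\ge1}F_{-j}[M]z^{-j}=-\sum_{j\ge1}F_{2H+j}[M']z^{-j}.$$
The left side is the sum of the principal parts of (a.9) inside the unit circle. The nonzero poles of the right side are reciprocals of roots of $\det P_\vartheta$. By A.3 ii), (a.9) would then have no pole inside the circle.

But $\det P_\vartheta$ has a simple root $z_0$ inside the circle. There $P_c(z_0)$ is invertible, $P_\vartheta^{-1}$ has a nonzero residue, and $P_\vartheta(z_0)$ has rank $n-1\ge1$. The residue of (a.9) at $z_0$ is therefore nonzero for some $M$. This contradiction proves the claim.

All the kernels have the same dimension. The kernel of $Q_c$ is not a finite union of proper subspaces, so it contains a point at which all the other forms are positive. Any other kernel contains a point at which $Q_c>0$. Neighborhoods of these points have positive probability, and so
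$$0<\pi=\Pr\big(Q_c<\min_{\vartheta\ne\theta_c}Q_\vartheta\big)<1 .$$
Each $Q_c-Q_\vartheta$ is a nonzero polynomial, so ties with $Q_c$ have probability zero. Part ii) follows from step c).

e) *The case $n=1$.* For every $\theta$, the residual is an ARMA($p,p$) process with autoregressive polynomial $P_c$. Its autocovariances satisfy the corresponding recursion at lags $p+1,\dots,H$. They therefore lie in a fixed subspace of dimension $p$, which must be the range of every $\mathsf J_\vartheta$.

Also $g(\vartheta,G)=(\Sigma_\vartheta/\Sigma_0)(G_1,\dots,G_H)'$. Hence
$$Q_\vartheta=\Big(\frac{\Sigma_\vartheta}{\Sigma_\vartheta+\delta}\Big)^2Q,$$
with a single variable $Q\sim\chi^2(H-p)$. The regression coefficient $\theta_c$ uniquely minimizes the residual variance. If $\delta>0$, $Q_c$ is thus almost surely the strict minimum. If $\delta=0$, the infima of $L_T^m$ over the balls differ by $o_p(1/T)$. This proves iii). QED

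### Proof of Proposition 5

If $|\log\epsilon_T|^{2m}/T\to0$, the right side of (a.4) tends to 0 at $\epsilon=\epsilon_T$. Lemma A.1 ii) then gives uniform convergence of the autocovariances, and hence of the objective function. Consistency follows.

Conversely, by Lemma A.2 there is, w.p.a.1, a point $\theta\in\Theta$ with a zero residual in equation 1. Write $(\ell_1^{\epsilon_T})^m=x+y$, where $y$ is the part carried by the exceptional dates. By (a.3) and Lemma A.1, the sample variance of $x$ differs from $Var(\ell_{1t}(\theta)^m)$ by $o_p(1)$.

The sample variance of $x+y$ exceeds that of $x$ by $\|y\|_T^2-\bar y^2-2\bar x\bar y$. Here $\|y\|_T^2\ge|\log\epsilon_T|^{2m}/T$, $|\bar y|\le\sqrt{d/T}\|y\|_T$ and $\bar x=O_p(1)$. Uniform convergence therefore requires $|\log\epsilon_T|^{2m}/T\to0$. QED
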